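\documentclass[final,3p,11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\def\done{\hspace*{\fill}\rule{1.8mm}{2.5mm}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{\textbf{On Uniqueness of Equilibrium in Capacity-Constrained Spectrum Oligopolies on Substitution Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spectrum leasing lets primary users earn revenue from idle bands, and a unique price equilibrium makes the resulting market predictable. Xu, Lui and Chiu proved uniqueness under capacity constraints for affine demand with one substitution parameter. In this paper, we determine exactly how far uniqueness extends in a network model that contains theirs. Each primary user sells one band, with a convex and log-concave demand curve, a capacity and a convex QoS cost. It may be priced out of the market, and unserved demand is lost. The bands are placed on the vertices of a graph and coupled through a diagonally dominant Stieltjes matrix. We prove that all markets on the graph with differentiable demand curves have a unique pure equilibrium allocation \emph{if and only if every block of the graph has at most four vertices}. This covers nested substitution of any depth. If the curves may have a kink at zero demand, the same condition characterizes the graphs that allow at most one equilibrium allocation with no seller at its kink. When blocks have at most three vertices, entropy smoothing selects a single equilibrium allocation of a kinked market. For the one-parameter quadratic market, we describe all pure equilibrium allocations at prices no lower than initial marginal cost. With strict capacities and no QoS cost, we compute them in $O(N\log N)$ arithmetic operations for $N$ sellers.
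\end{abstract}

\end{frontmatter}

\section{{\bf Introduction}}

Licensed spectrum often lies idle while unlicensed devices are short of bandwidth. In a cognitive radio network, the license holders, or \emph{primary users} (PUs), can lease idle bands to \emph{secondary users}. The PUs compete in prices, and each is limited by the spectrum that its own services require.

Xu, Lui and Chiu \cite{XLC} model this competition as a Bertrand game. Their main result is that the game with strict capacities has a unique Nash Equilibrium (NE), which a search finds in at most $N$ rounds, each solving a linear system. Their model has three restrictions. Demand is affine. All pairs of bands share one substitution parameter, although bands with similar frequency or coverage are closer substitutes than others. Finally, the affine formula is valid only while every PU has a customer. Once sellers can leave the market, the game need not be supermodular, and it can have a continuum of equilibria even without capacities \cite{CV}.

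In this paper, we lift the three restrictions together and ask: a) on which substitution networks is the equilibrium always unique? b) what remains of uniqueness when demand has kinks? c) how fast can the original market be solved when PUs may leave it? The difficulty is that a seller affects its rivals in two ways. It lowers their demand, and it makes their demand more sensitive to price. These two effects spread through a network differently, and the proof has to compare them.

Our contributions, all for pure equilibria of the model in Section \ref{sec:model}, are the following.
\begin{itemize}
\item We prove that all markets on a graph with differentiable demand curves have a unique equilibrium allocation if and only if every block of the graph has at most four vertices (Theorem \ref{thm:main}). The numbers of PUs and of vertices are unrestricted. The version for kinked curves contains the uniqueness theorem of \cite{XLC} as a one-vertex case.
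\item We prove that an equilibrium exists on every graph (Theorem \ref{thm:exist}). If blocks have at most three vertices, entropy smoothing selects one equilibrium allocation even when there are kinks (Theorem \ref{thm:select}).
\item For the quadratic utility of \cite{XLC}, we describe all equilibrium allocations without assuming that every PU sells. Under strict capacities, we find them in $O(\log N)$ rounds of linear work (Theorem \ref{thm:single}).
\end{itemize}

Section \ref{sec:model} sets up the model. Section \ref{sec:network} studies the game on a network, and Section \ref{sec:single} the game at a single site. Section \ref{sec:examples} gives the examples that prove necessity. Sections \ref{sec:related} and \ref{sec:conclusion} discuss earlier work and conclude. The lemmas are proved in the Appendix.

\section{{\bf System Model}}\label{sec:model}

\subsection{Networked Spectrum Market}

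There are $N$ PUs, each with one band. PU $i$ belongs to a \emph{site} $v(i)$, which represents a class of similar bands. The sites are the vertices of a finite graph $\Gamma$. A site may hold any number of PUs, including none. For a vector $q$ of quantities, let $Q_v=\sum_{i:v(i)=v}q_i$.

A \emph{block} of a graph is a maximal connected subgraph without a cut vertex. For example, the blocks of a tree have at most two sites.

\begin{Definition}
A \emph{Stieltjes matrix} is a symmetric positive definite matrix whose off-diagonal entries are nonpositive. A \emph{coupling matrix on $\Gamma$} is a Stieltjes matrix $L$ with $L\one\ge0$ and with $L_{uv}=0$ for distinct nonadjacent sites $u,v$.
\end{Definition}

The \emph{graph of $L$} consists of the edges with $L_{uv}\ne0$. The inverse of a Stieltjes matrix is nonnegative, and it is positive if the graph of the matrix is connected \cite{BP}. We often use the following maximum principle for a Stieltjes matrix $X$:
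\begin{equation}\label{eq:MP}
\text{if $x$ has a positive entry, then $x_v>0$ and $(Xx)_v>0$ for some $v$.}
\end{equation}
It follows from $x_+^TXx\ge x_+^TXx_+>0$.

\subsection{Secondary Users}

At prices $p$, the secondary users choose $q\ge0$ to maximize
\begin{equation}\label{eq:utility}
\sum_i u_i(q_i)-\tfrac12Q^TL^{-1}Q-\sum_ip_iq_i .
\end{equation}
Each $u_i$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$. Write $P_i=u_i'$ and $s_i=-u_i''$. We assume throughout that
\begin{equation}\label{eq:U}
s_i(x)\text{ is positive and nonincreasing, and }xs_i(x)\text{ is nondecreasing.}
\end{equation}
Comparing $s_i(x)$ with $s_i(1)/x$ shows that $P_i(x)\to-\infty$ as $x\to\infty$ and $xP_i(x)\to0$ as $x\to0$. Put
\[
\alpha_i=P_i(0+)\in(-\infty,\infty],\qquad \bar w_i=1/s_i(0+)\in[0,\infty).
\]
The function $xP_i(x)$ is strictly concave. Its right derivative at $0$ is $\alpha_i$, so its derivative $P_i(x)-xs_i(x)$ tends to $\alpha_i$ as $x\to0$.

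The \emph{demand curve} of band $i$ is $d_i(t)=P_i^{-1}(t)$ for $t<\alpha_i$, and $d_i(t)=0$ otherwise. By (\ref{eq:U}), it is convex and log-concave. Conversely, every nonconstant, nonincreasing curve on $\mathbb R$ with these two properties arises in this way, since together they force differentiability where the curve is positive. The only possible kink is at $\alpha_i$, and it is present exactly when $\bar w_i>0$. We call the market \emph{smooth} if no curve has a kink. Examples are $d_i(t)=e^{-t}$ and $d_i(t)=(\alpha_i-t)_+^{r}$ with $r>1$.

The function (\ref{eq:utility}) has a unique maximizer $q=f(p)$, characterized by
\begin{equation}\label{eq:demand}
q_i=d_i(p_i+y_{v(i)}),\qquad Ly=Q .
\end{equation}
Two special cases explain the model.
\begin{itemize}
\item \emph{Uniform substitution.} One site, $L=1/\mu$ and $u_i(x)=\alpha_ix-\frac12(\beta_i-\mu)x^2$ with $\beta_i>\mu>0$ give the inverse demand $p_i=\alpha_i-\beta_iq_i-\mu\sum_{j\ne i}q_j$ of \cite{XLC}.
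\item \emph{Nested substitution.} Let $\Gamma$ be a rooted tree, let $\mu_v>0$, and define $L$ by $y^TLy=\sum_v(y_v-y_{\mathrm{parent}(v)})^2/\mu_v$, where the parent term is $0$ at the root. Then $Q^TL^{-1}Q=\sum_v\mu_vZ_v^2$, where $Z_v$ is the total quantity in the subtree of $v$. Every nest thus has its own substitution parameter.
\end{itemize}

\subsection{Primary Users and Bertrand Game Model}

PU $i$ has a capacity $k_i\in(0,\infty)$ and a convex nondecreasing cost $C_i$ on $[0,k_i]$, with $C_i(0)=0$. The cost is finite below $k_i$ and continuous as a map into $[0,\infty]$. We set $C_i=\infty$ outside $[0,k_i]$. The payoff of PU $i$ is
\[
\pi_i(p)=p_ix_i-C_i(x_i),\qquad x_i=\min\{f_i(p),k_i\}.
\]
As in \cite{XLC}, unserved demand is lost. Both types of constraint in that paper are included:
\begin{itemize}
\item \textbf{Type-I} (strict capacity): $C_i=0$ on $[0,k_i]$.
\item \textbf{Type-II} (QoS penalty, up to a constant): $C_i(x)=\theta\log\frac{k_i}{k_i-x}$ with $\theta>0$.
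\end{itemize}
Let $c_i=C_i'(0+)$. A price below $c_i$ never earns a positive payoff, and we take $[c_i,\infty)$ as the strategy set. An NE always means a pure NE. Its \emph{outcome} is the allocation $q=f(p)$. The outcome determines $y$ and the prices of the \emph{active} PUs, namely those with $q_i>0$.

A PU is \emph{marginal} if it sits at a kink, that is, if $p_i+y_{v(i)}=\alpha_i$ and $\bar w_i>0$. An NE is \emph{regular} if no PU is marginal. Every NE of a smooth market is regular.

\section{{\bf Noncooperative Game on a Substitution Network}}\label{sec:network}

\subsection{Static Oligopoly Game}

We first describe best responses. For a vector $w\ge0$ of weights on the PUs, put
\[
W_v=\sum_{i:v(i)=v}w_i,\qquad G=(L+\diag W)^{-1},\qquad R_v=G_{vv}.
\]
For $v=v(i)$, let $\rho_i=\rho_i(w)$ be the value of $R_v$ when $w_i$ is replaced by zero. The Sherman--Morrison formula gives
\begin{equation}\label{eq:rho}
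w_iR_v<1,\qquad \rho_i=\frac{R_v}{1-w_iR_v}.
\end{equation}
Fix the prices of the rivals of $i$. Let $Y_i(x)$ be the value of $y_{v(i)}$ when the equation for $q_i$ in (\ref{eq:demand}) is replaced by $q_i=x$.

\begin{Lemma}\label{lem:br}
Let $q=f(p)$ and $y=L^{-1}Q$.

(a) $Y_i$ is well defined, convex and increasing. If $-w_j\in\partial d_j(p_j+y_{v(j)})$ for all $j$, then $\rho_i(w)\in\partial Y_i(q_i)$. If no PU is marginal, this is the only subgradient.

(b) The vector $p$ is an NE if and only if, for every $i$, either $q_i=0$ and $y_{v(i)}\ge\alpha_i-c_i$, or $q_i>0$ and
\[
P_i(q_i)-y_{v(i)}-q_i\big(s_i(q_i)+\rho\big)\in\partial C_i(q_i)\quad\text{for some }\rho\in\partial Y_i(q_i).
\]
\end{Lemma}
\textbf{Proof:} See the Appendix. \done

At an NE, therefore, PU $i$ is active exactly when $y_{v(i)}<\alpha_i-c_i$, and a marginal PU charges $c_i$. In particular, every type-I equilibrium with positive prices is regular.

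\begin{Definition}
A pair $(q,w)$ is \emph{consistent} if, with $y=L^{-1}Q$ and $v=v(i)$, each PU $i$ satisfies one of the following:
\begin{itemize}
\item[(E1)] $q_i>0$, $\;w_i=1/s_i(q_i)$, and $P_i(q_i)-y_v-q_i(s_i(q_i)+\rho_i)\in\partial C_i(q_i)$;
\item[(E2)] $q_i=0$, $\;y_v\ge\alpha_i-c_i$, $\;0\le w_i\le\bar w_i$, and $w_i=0$ if $y_v>\alpha_i-c_i$.
\end{itemize}
The pair is \emph{regular} if, in addition, $w_i=0$ whenever $q_i=0$.
\end{Definition}

Given a consistent pair, let the active PUs charge $P_i(q_i)-y_{v(i)}$, which exceeds $c_i$, and let the others charge $c_i$. By (\ref{eq:demand}) and Lemma \ref{lem:br}, this is an NE with outcome $q$. We call such an outcome \emph{consistent}: all rivals assign the same slope to a marginal seller.

If the pair is regular, the inactive PUs can charge $c_i+1$ instead, which gives a regular NE. Conversely, a regular NE gives a regular pair, with $w_j=-d_j'(p_j+y_{v(j)})$. Hence \emph{the outcomes of regular NEs are exactly the vectors $q$ of regular pairs}.

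\begin{Theorem}\label{thm:exist}
Every market, on any graph, has a consistent pair and hence an NE.
\end{Theorem}
\textbf{Proof:} For $w\in\prod_i[0,1/s_i(k_i)]$, let $q(w)$ maximize
\[
\sum_i\Big(q_iP_i(q_i)-\tfrac12\rho_i(w)q_i^2-C_i(q_i)\Big)-\tfrac12Q^TL^{-1}Q
\]
over $\prod_i[0,k_i]$. The objective is strictly concave and upper semicontinuous, and $w$ enters through a jointly continuous term. So $q(w)$ is unique and continuous. If $q_i(w)>0$, optimality gives the inclusion in (E1), and hence $y_{v(i)}<\alpha_i-c_i$. If $q_i(w)=0$, it gives $y_{v(i)}\ge\alpha_i-c_i$.

At $q=q(w)$, define $\Omega_i(w)$ to be $\{1/s_i(q_i)\}$, $[0,\bar w_i]$ or $\{0\}$, according as $y_{v(i)}$ is less than, equal to or greater than $\alpha_i-c_i$. These are nonempty convex subsets of $[0,1/s_i(k_i)]$. The graph of $\Omega_i$ is closed: if positive quantities $q_i$ tend to zero, then $y_{v(i)}\to\alpha_i-c_i$ and $1/s_i(q_i)\to\bar w_i$, and the other cases are immediate. Kakutani's theorem gives $w\in\prod_i\Omega_i(w)$, and $(q(w),w)$ is consistent. \done

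\subsection{Uniqueness of the Equilibrium}

We can now state the main result.

\begin{Theorem}\label{thm:main}
For a finite graph $\Gamma$ and the markets of Section \ref{sec:model}, the following are equivalent:
\begin{itemize}
\item[(a)] every block of $\Gamma$ has at most four sites;
\item[(b)] in every market on $\Gamma$, all regular NEs have the same outcome;
\item[(c)] every smooth market on $\Gamma$ has exactly one NE outcome.
\end{itemize}
If (a) fails, some smooth type-I market on $\Gamma$ with five PUs has two NEs with different sets of active PUs.
\end{Theorem}

The proof compares two consistent pairs, the second marked by primes. We begin with a single site.

\begin{Lemma}\label{lem:site}
Suppose that $y_v\ge y_v'$.

(a) If $R_v\ge R_v'$, then $q_i\le q_i'$ for every PU at $v$.

(b) If $R_v\le R_v'$, and either $y_v>y_v'$ or both pairs are regular, then $R_vW_v\le R_v'W_v'$.
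\end{Lemma}
\textbf{Proof:} See the Appendix. \done

Put $\delta=y-y'$ and $z=R-R'$, and let $\circ$ denote the entrywise product. Since $G-G'=G\diag(W'-W)G'$, we have
\begin{equation}\label{eq:two}
L\delta=Q-Q',\qquad z=(G\circ G')(W'-W).
\end{equation}
Changes in quantities thus spread through $L^{-1}$, while changes in slopes spread through $G\circ G'$. The next lemma relates the two matrices.

For four sites labeled $1,2,3,4$, write $\tau(X)=X_{12}X_{34}-X_{14}X_{23}$. We say that a Stieltjes matrix $H$ is \emph{matched} to a Stieltjes matrix $L$ if:
\begin{itemize}
\item[(M1)] $H_{uv}=0$ whenever $u$ and $v$ lie in no common block of the graph of $L$;
\item[(M2)] $\tau(L)>0$ implies $\tau(H)>0$, for every labeling of every four-site block.
\end{itemize}
Both conditions concern only off-diagonal entries.

\begin{Lemma}\label{lem:had}
Let $M$ and $M'$ be Stieltjes matrices with the same off-diagonal entries. Suppose that their graph is connected and that its blocks have at most four sites. Then $(M^{-1}\circ M'^{-1})^{-1}$ is a Stieltjes matrix matched to $M$.
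\end{Lemma}
\textbf{Proof:} See the Appendix. \done

We will turn Lemma \ref{lem:site} into the following sign conditions, imposed at each site $v$:
\[
\begin{array}{lll}
\text{(S1)}&\delta_v\ne0,\ \delta_vz_v\ge0&\Longrightarrow\quad\delta_v(L\delta)_v\le0,\\
\text{(S2)}&\delta_vz_v<0&\Longrightarrow\quad z_v(Hz)_v\le0,\\
\text{(S3)}&\delta_v=0\ne z_v&\Longrightarrow\quad z_v(Hz)_v\le0,\\
\text{(S4)}&\delta_v=0\ne z_v&\Longrightarrow\quad z_v(L\delta)_v\le0.
\end{array}
\]

\begin{Lemma}\label{lem:sign}
Let $L$ be a Stieltjes matrix with connected graph, and let $H$ be matched to $L$. Let $\delta$ and $z$ satisfy (S1) and (S2).

(a) If all blocks have at most four sites and (S3) holds, then $\delta=z=0$.

(b) If all blocks have at most three sites and (S4) holds, then $\delta=0$.
\end{Lemma}
\textbf{Proof:} See the Appendix. \done

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}:} Theorem \ref{thm:exist} shows that (b) implies (c). Section \ref{sec:examples} proves the last assertion, and hence that (c) implies (a).

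Assume (a), and take two consistent pairs. The components of the graph of $L$ are separate markets, and their blocks lie within blocks of $\Gamma$. We may therefore assume that this graph is connected. Put $S=G\circ G'$ and
\[
H=S^{-1}-\diag(W_v'/R_v).
\]
By Lemma \ref{lem:had}, $H$ has nonpositive off-diagonal entries and satisfies (M1) and (M2). We show that it is positive definite.

The vector $x=Ge_v-R_v\one$ vanishes at $v$, and $(L+\diag W)x$ is nonpositive away from $v$. By (\ref{eq:MP}), $G_{uv}\le R_v$ for all $u$. Moreover, $G'W'=\one-G'L\one<\one$, because $G'>0$ and $L\one$ is nonnegative and nonzero. Therefore
\[
(SW')_v\le R_v(G'W')_v<R_v .
\]
For small $\eta>0$, the vector $h=S(W'+\eta\one)$ satisfies $0<h<R$, and so $Hh\ge\eta\one$. The symmetric matrix $\diag(h)H\diag(h)$ is then strictly diagonally dominant with positive diagonal. Thus $H$ is a Stieltjes matrix matched to $L$.

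By (\ref{eq:two}),
\[
(Hz)_v=\frac{R_v'W_v'-R_vW_v}{R_v}.
\]
Apply Lemma \ref{lem:site} to the two pairs in both orders. Part (a) gives (S1) and (S4). Part (b) gives (S2), and also (S3) when both pairs are regular.

For regular pairs, Lemma \ref{lem:sign}(a) now yields $y=y'$, and hence $Q=Q'$. By Lemma \ref{lem:site}(a), the differences $q_i-q_i'$ at any one site are all nonpositive or all nonnegative. Their sum is zero, so $q=q'$. This proves (b). \done

\begin{Corollary}\label{cor}
Suppose that every block has at most four sites and that $f_i(c)>0$ for all $i$. Then the market, smooth or not, has exactly one NE price vector.
\end{Corollary}
\textbf{Proof:} If $p\ge c$, then $y(p)\le y(c)$. Otherwise (\ref{eq:MP}) would give a site at which both $y_v$ and $Q_v$ are larger under $p$, contradicting (\ref{eq:demand}). Hence $y_{v(i)}(p)<\alpha_i-c_i$ for all $i$. At every NE all PUs are therefore active, so the NE is regular and its outcome determines its prices. Theorems \ref{thm:exist} and \ref{thm:main} complete the proof. \done

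In the type-I market of \cite{XLC} with all PUs active, $1/(s_i+\rho_i)$ is the own-price slope $b_i$ of the affine demand. Condition (E1) then reads $q_i=\min\{k_i,b_ip_i\}$, which is the best-response rule of that paper. Its equilibria with positive prices thus give regular pairs, and its uniqueness theorem follows from Theorem \ref{thm:main}. The hypothesis $f_i(c)>0$ is the positivity of its demand intercepts $a_i$.

\subsection{Equilibrium Selection with Kinked Demand}

A kinked market can have a continuum of outcomes, as Section \ref{sec:single} illustrates. On slightly fewer graphs, which still include all trees, smoothing picks one of them.

\begin{Theorem}\label{thm:select}
If every block has at most three sites, then every market has exactly one consistent outcome $q^*$. Replacing each $u_i(x)$ by $u_i(x)-\varepsilon x\log x$, with $\varepsilon>0$, gives a market with a unique NE. Its outcome tends to $q^*$ as $\varepsilon\to0$.
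\end{Theorem}
\textbf{Proof:} The proof of Theorem \ref{thm:main} established (S1), (S2) and (S4) for any two consistent pairs. Lemma \ref{lem:sign}(b) gives $y=y'$, and $q=q'$ follows as before. Existence is Theorem \ref{thm:exist}.

The perturbation adds $\varepsilon/x$ to $s_i$. The new market satisfies (\ref{eq:U}), is smooth, and has infinite marginal utilities at zero. It therefore has a unique NE, at which all PUs are active and
\begin{equation}\label{eq:eps}
P_i(q_i)-q_is_i(q_i)-\varepsilon\log q_i-2\varepsilon-y_{v(i)}-\rho_iq_i\in\partial C_i(q_i),\qquad
w_i=\frac1{s_i(q_i)+\varepsilon/q_i}.
\end{equation}
These pairs are bounded. Consider a convergent subsequence as $\varepsilon\to0$.

If $q_i$ has a positive limit, then (E1) holds in the limit, since $\partial C_i$ has a closed graph. If $q_i\to0$, the subgradient in (\ref{eq:eps}) tends to $c_i$, and $-\varepsilon\log q_i$ is eventually nonnegative. Hence $\alpha_i$ is finite and
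\[
-\varepsilon\log q_i\longrightarrow c_i+\lim y_{v(i)}-\alpha_i\ge0 .
\]
The limit of $w_i$ is at most $\bar w_i$. If the displayed limit is positive, then $w_i\le q_i/\varepsilon\to0$. So (E2) holds. Every limit pair is consistent, and its outcome is therefore $q^*$. \done

\section{{\bf Noncooperative Game at a Single Site}}\label{sec:single}

We return to uniform substitution, where $s_i=\beta_i-\mu$ is constant and $y=\mu\sum_iq_i$. The costs may be of type-I, of type-II, or any others allowed in Section \ref{sec:model}. Define $A(y)=\{i:\alpha_i-c_i>y\}$ and
\[
\Lambda^-(y)=\frac1\mu+\sum_{\alpha_j-c_j>y}\frac1{s_j},\qquad
\Lambda^+(y)=\frac1\mu+\sum_{\alpha_j-c_j\ge y}\frac1{s_j}.
\]
For $i\in A(y)$, put
\[
D_i^\pm=2s_i+\frac1{\Lambda^\pm(y)-1/s_i},\qquad
\phi_i^\pm(y)=\arg\max_x\Big\{(\alpha_i-y)x-\tfrac12D_i^\pm x^2-C_i(x)\Big\}.
\]
For $i\notin A(y)$, put $\phi_i^\pm(y)=0$. Finally, let $F^\pm(y)=\mu\sum_i\phi_i^\pm(y)$.

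\begin{Theorem}\label{thm:single}
In the single-site quadratic market, exactly one $y^*$ satisfies $F^-(y^*)\le y^*\le F^+(y^*)$. The set of NE outcomes is
\begin{equation}\label{eq:set}
\Big\{q:\ \phi_i^-(y^*)\le q_i\le\phi_i^+(y^*)\text{ for all }i,\quad\mu\sum_iq_i=y^*\Big\}.
\end{equation}
All NEs have the same total sales and the same active PUs. The outcome is unique if and only if $y^*\in\{F^-(y^*),F^+(y^*)\}$ or at most one interval in (\ref{eq:set}) has positive length. With type-I constraints, the description (\ref{eq:set}) can be computed in $O(N\log N)$ arithmetic operations and comparisons.
\end{Theorem}
\textbf{Proof:} An NE with aggregate $y$ has active set $A(y)$. The function $Y_i$ is the inverse of $t\mapsto t/\mu-\sum_{j\ne i}d_j(p_j+t)$. For active $i$, this map has right slope $\Lambda^-(y)-1/s_i$ at $y$. Its left slope is at most $\Lambda^+(y)-1/s_i$, with equality when every inactive PU $j$ charges $c_j$.

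The maximizer that defines $\phi_i^\pm$ is positive, and is continuous and nonincreasing in the coefficient $D$. By Lemma \ref{lem:br}, the NE outcomes with aggregate $y$ are therefore exactly the vectors in (\ref{eq:set}) with $y$ in place of $y^*$. This set is nonempty precisely when $F^-(y)\le y\le F^+(y)$. Such a $y$ exists by Theorem \ref{thm:exist}.

If $y<y'$, then $A(y')\subseteq A(y)$ and $\Lambda^+(y')\le\Lambda^-(y)$, so $F^+(y')\le F^-(y)$. For a solution $y^*$, it follows that
\begin{equation}\label{eq:test}
y<y^*\ \Longrightarrow\ F^-(y)>y,\qquad y>y^*\ \Longrightarrow\ F^+(y)<y .
\end{equation}
Hence $y^*$ is unique. The uniqueness criterion says when the hyperplane in (\ref{eq:set}) meets the box in one point.

With type-I constraints, $\phi_i^\pm(y)=\min\{k_i,(\alpha_i-y)/D_i^\pm\}$ for $i\in A(y)$. By (\ref{eq:test}), we can compare any $y$ with $y^*$ in $O(N)$ operations. Sort the $\alpha_i$ and run a binary search. It either finds $y^*$ or places it in an open interval on which $A$ and $D_i=D_i^-=D_i^+$ are constant. In the second case, run another binary search over the points $\alpha_i-k_iD_i$ in that interval. Between consecutive points $F^-=F^+$ is affine, so one linear equation gives $y^*$. At most $2\lceil\log_2(N+1)\rceil$ tests are needed. \done

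For an illustration, take type-I constraints with $\mu=1$, $\beta_i=2$, $k_i=1$ and $\alpha=(2.2,2.2,1)$. The affine formula of \cite{XLC} would give $p_3=-1/140$. Theorem \ref{thm:single} gives $y^*=1$ and the outcomes $(x,1-x,0)$ with $17/35\le x\le18/35$. This is the limit pricing described in \cite{CV}. By symmetry, Theorem \ref{thm:select} selects $(1/2,1/2,0)$.

\section{{\bf Examples with Multiple Equilibria}}\label{sec:examples}

We now prove the last assertion of Theorem \ref{thm:main}. We place one PU at each of five sites, and build two states $A$ and $B$ from a coupling matrix $L$, weights $W^A,W^B\ge0$ and a vector $\delta$. The vector $\delta$ will be close to $y^A-y^B$. Put $z=R^A-R^B$. A site $v$ can have one of four roles.
\begin{itemize}
\item \emph{Entrant:} $(L\delta)_v=0$, exactly one of $W_v^A,W_v^B$ is positive, and $\delta_v(W_v^B-W_v^A)>0$.
\item \emph{Incumbent:} $W_v^A=W_v^B>0$ and $z_v(L\delta)_v<0$.
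\item \emph{Saturated:} $W_v^A=W_v^B>0$ and $(L\delta)_v=0$.
\item \emph{Exponential:} $0<W_v^A<W_v^B$, $(L\delta)_v=W_v^A-W_v^B$, and
\begin{equation}\label{eq:exp}
\delta_v+W_v^A\rho_v^A-W_v^B\rho_v^B-\log(W_v^B/W_v^A)>0 .
\end{equation}
\end{itemize}

\begin{Lemma}\label{lem:real}
Suppose that every site has one of these roles and that some site is an entrant. Then a smooth type-I market with coupling matrix $L$ and one PU per site has two NEs with different active sets.
\end{Lemma}
\textbf{Proof:} See the Appendix. \done

\subsection{A Cycle of Five Sites}

Take
\[
L=\begin{pmatrix}11&-2&0&0&-1\\-2&12&-10&0&0\\0&-10&20&-10&0\\0&0&-10&12&-2\\-1&0&0&-2&11\end{pmatrix},\qquad
\begin{aligned}W^A&=(11,1,80,0,1),\\W^B&=(0,1,80,11,1),\\\delta&=(-1,29,15,1,-69).\end{aligned}
\]
Then $L\delta=(0,200,0,0,-760)$. Eliminating site $3$, and then sites $1$ and $4$, from $L+\diag W^A$ and $L+\diag W^B$ leaves the following Schur complements on $\{2,5\}$:
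\[
\frac1{22}\begin{pmatrix}258&-6\\-6&255\end{pmatrix},\qquad
\frac1{22}\begin{pmatrix}255&-6\\-6&258\end{pmatrix}.
\]
Hence $z_2<0<z_5$. Sites $1$ and $4$ are entrants, sites $2$ and $5$ are incumbents, and site $3$ is saturated. Lemma \ref{lem:real} applies.

\subsection{The Complete Bipartite Graph $K_{2,3}$}

For $\gamma,\eta>0$, take
\[
L=\begin{pmatrix}1.1+11\gamma&0&-1&-\gamma&-10\gamma\\0&1+11\gamma&-1&-10\gamma&-\gamma\\-1&-1&2&0&0\\-\gamma&-10\gamma&0&11\gamma&0\\-10\gamma&-\gamma&0&0&1+11\gamma\end{pmatrix},
\]
\[
W^0=(0,0.1,8,1,0),\qquad W^A=W^0+\eta\gamma^{-2}e_5,\qquad W^B=W^0+\eta(130e_1+250e_3).
\]
All limits below are taken first as $\eta\to0$ and then as $\gamma\to0$. Let $G=(L+\diag W^0)^{-1}$. Its submatrix on $\{1,2,3\}$ tends to
\[
\begin{pmatrix}1.1&0&-1\\0&1.1&-1\\-1&-1&10\end{pmatrix}^{-1}
=\frac1{99}\begin{pmatrix}100&10&11\\10&100&11\\11&11&12.1\end{pmatrix}.
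\]
Rows $4$ and $5$ of $(L+\diag W^0)G=I$ give
\[
G_{4j}=\frac{\gamma(G_{1j}+10G_{2j})}{1+11\gamma}\quad(j\ne4),\qquad
G_{5j}=\frac{\gamma(10G_{1j}+G_{2j})}{1+11\gamma}\quad(j\ne5).
\]
The second identity in (\ref{eq:two}), which holds for any two weight vectors, now yields
\begin{align*}
99^2z_2/\eta&\to130\cdot10^2+250\cdot11^2-200^2=3250,\\
99^2z_4/(\eta\gamma^2)&\to130\cdot200^2+250\cdot121^2-3010^2=-199850 .
\end{align*}
If the weight at site $3$ is deleted, then $(G_{31},G_{32},G_{33},G_{35}/\gamma)$ tends to $(5,5,5.5,55)$. Therefore $\rho_3^B\to5.5$ and
\[
(\rho_3^A-\rho_3^B)/\eta\to130\cdot5^2-55^2=225 .
\]

Set $\delta=\eta\,(1,-11,-130,\xi,-\gamma/(1+11\gamma))$, with $\xi$ chosen so that $(L\delta)_1=0$. Then $\gamma\xi\to131.1$, $(L\delta)_3=-250\eta$ and $(L\delta)_5=0$. Also,
\[
(L\delta)_2/\eta\to-1192,\qquad (L\delta)_4/\eta\to1442.1 .
\]
At site $3$, the left side of (\ref{eq:exp}) divided by $\eta$ tends to
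\[
-130+8\cdot225-250\cdot5.5-250/8=263.75>0 .
\]
Fix a sufficiently small $\gamma$, and then a sufficiently small $\eta$. Sites $1$ and $5$ are entrants, sites $2$ and $4$ are incumbents, and site $3$ is exponential. Lemma \ref{lem:real} applies again.

\subsection{Arbitrary Graphs with a Large Block}

A block with at least five sites contains a cycle of length at least five or a copy of $K_{2,3}$. To see this, suppose that a longest cycle has at most four sites. By 2-connectivity, some path of length at least two joins two of its sites and otherwise avoids it. If those sites were consecutive on the cycle, there would be a longer cycle. So they are opposite sites of a 4-cycle. By maximality again, the path has length two, and this gives $K_{2,3}$.

For a cycle longer than five, replace the term $(y_1-y_5)^2$ of $y^TLy$ in the first example by $r$ times the sum of squared differences along a path of $r$ edges. The new sites hold no PUs, and eliminating them restores the original matrix. Finally, give each site outside the chosen subgraph $L_{vv}=1$ and no PU, and give each unused edge weight zero. These steps preserve both equilibria, and the proof of Theorem \ref{thm:main} is complete.

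\section{{\bf Related Work}}\label{sec:related}

Oligopoly pricing of spectrum was studied by Niyato and Hossain \cite{NH}, and a duopoly with capacities by Jia and Zhang \cite{JZ}. Our starting point is \cite{XLC}. From it we take the payoffs, the two types of constraint, the use of Stieltjes matrices, and the reduction of a single-site market to its total sales.

Closest to our work are the studies of linear Bertrand games with inactive sellers. Ledvina and Sircar \cite{LS} describe equilibria in which a seller without customers still constrains its rivals. Cumbul and Vir\'ag \cite{CV} characterize the undominated equilibria under linear demand and constant unit costs. They find a common active set and, for some parameters, a continuum of equilibria. Theorem \ref{thm:single} carries their picture over to capacities and convex costs. Its search is a variant of the standard breakpoint method \cite{HKL}. Federgruen and Hu \cite{FH} prove existence and single out a special equilibrium for the nonnegative extension of affine multi-product demand with linear costs. Harks, Schr\"oder and Vermeulen \cite{HSV} prove uniqueness for toll competition on parallel affine links under a full-support assumption, and exhibit a continuum without it. Their markup formula is a single-site analogue of (E1).

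Other uniqueness theorems rest on a particular demand system or on diagonal dominance. Gallego et al.\ \cite{GHKP} treat attraction demand with convex costs. Chen, Jiang and Jasin \cite{CJJ} treat diagonally dominant affine demand with signed cross effects, and a concave nonlinear extension. To our knowledge, no earlier work characterizes the substitution networks that guarantee uniqueness in a differentiated Bertrand game. The form of this question comes from routing games, where Milchtaich \cite{Mil} and Meunier and Pradeau \cite{MP} give topological conditions for uniqueness.

Chen \cite{Chen} proved that the entrywise square of an inverse M-matrix is an inverse M-matrix, and Dellacherie, Mart\'inez and San Mart\'in \cite{DMS} treated all real powers of at least one. This gives the Stieltjes property in Lemma \ref{lem:had} when $M=M'$. We need two different diagonals, and we prove that case directly. The idea of selecting an equilibrium by smoothing the game goes back to Nash \cite{Nash}.

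\section{{\bf Conclusion}}\label{sec:conclusion}

In the network model studied here, a graph guarantees a unique pure equilibrium outcome for all smooth markets exactly when its blocks have at most four sites. With kinks, the same graphs allow at most one regular equilibrium outcome, and blocks of at most three sites give a unique consistent outcome. For the single-site quadratic market we have described every equilibrium outcome. We have not classified the inconsistent outcomes of kinked markets with several sites, and our fast search covers only the single-site quadratic type-I market. These two extensions, and the case in which unserved demand moves to other PUs, are left for future work.

\section*{{\bf APPENDIX}}

\noindent\textbf{Lemma \ref{lem:br}} (best responses).

\noindent\textbf{Proof:} (a) Let $v=v(i)$. The system that defines $Y_i$ is
\[
Ly-\sum_{j\ne i}d_j(p_j+y_{v(j)})e_{v(j)}=xe_v .
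\]
Its left side is the gradient of a strongly convex function. So it has a unique solution $y(x)$ for every real $x$, and this solution is Lipschitz in $x$.

Choose subgradients $-w_j$ of the $d_j$ at the solution for $x$, and let $W^{-i}$ be their site totals without PU $i$. Convexity of the $d_j$ gives
\[
(L+\diag W^{-i})\big(y(x')-y(x)\big)\ge(x'-x)e_v .
\]
Multiplying by the nonnegative inverse yields $Y_i(x')\ge Y_i(x)+\rho_i(w)(x'-x)$. Thus $Y_i$ has a supporting line of positive slope at every point, so it is convex and increasing. If the $d_j$ are differentiable at the relevant points, the displayed inequality is an equality up to $o(|x'-x|)$. Then $Y_i'(x)=\rho_i(w)$.

(b) PU $i$ receives demand $x>0$ exactly at the price $P_i(x)-Y_i(x)$. It receives zero demand exactly at prices of at least $\alpha_i-Y_i(0)$. For $0\le x\le k_i$, its payoff is
\[
\Pi(x)=xP_i(x)-xY_i(x)-C_i(x).
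\]
By (a), $xY_i(x)$ is convex on $x\ge0$. So $\Pi$ is strictly concave and has a unique maximizer $x^*$. A price with demand above $k_i$ earns either $-\infty$ or less than $\Pi(k_i)$.

If $x^*>0$, then $\Pi(x^*)>0$, and the corresponding price exceeds $c_i$. The case $x^*=0$ occurs exactly when $\alpha_i-Y_i(0)\le c_i$, and then every permitted price gives zero demand. Hence $p_i$ is a best response exactly when $f_i(p)=x^*$. The stated conditions are the optimality conditions for $\Pi$. \done

\bigskip
\noindent\textbf{Lemma \ref{lem:site}} (comparison at one site).

\noindent\textbf{Proof:} Fix a PU $i$ at $v$ and put $\sigma_i=w_iR_v$. By (\ref{eq:rho}), the inclusion in (E1) reads
\begin{equation}\label{eq:share}
P_i(q_i)-y_v-\frac{q_is_i(q_i)}{1-\sigma_i}\in\partial C_i(q_i).
\end{equation}
We claim that $\sigma_i\ge\sigma_i'$ implies $q_i\le q_i'$. If $q_i>q_i'>0$, then (\ref{eq:U}) makes the left side of (\ref{eq:share}) strictly smaller than its primed version. This contradicts the monotonicity of $\partial C_i$. If $q_i>q_i'=0$, the left side is less than $\alpha_i-y_v'\le c_i$, which is again impossible. This proves the claim.

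Since $s_i$ is nonincreasing, $q_i>q_i'$ implies $w_i\ge w_i'$, and the same holds with the pairs exchanged.

In (a), $q_i>q_i'$ would therefore give $\sigma_i\ge\sigma_i'$, contradicting the claim.

In (b), suppose that $\sigma_i>\sigma_i'$. Then $w_i>w_i'$, while $q_i\le q_i'$ by the claim. This forces $q_i=q_i'=0$ and $w_i>0$. The first pair is then not regular, and $y_v=\alpha_i-c_i\le y_v'$, contrary to the hypothesis. So $\sigma_i\le\sigma_i'$, and summing over the PUs at $v$ proves (b). \done

\bigskip
\noindent\textbf{Lemma \ref{lem:had}} (entrywise products).

\noindent\textbf{Proof:} Write $G=M^{-1}$, $G'=M'^{-1}$ and $S=G\circ G'$. The matrix $S$ is positive definite by the Schur product theorem. The other symbols introduced in this proof are local to it.

\emph{Step 1: reduction to one block.} Let a cut vertex $v$ split the graph into connected parts $V_1,V_2$ with $V_1\cap V_2=\{v\}$. For a positive definite $X$, the inverse $X^{-1}$ vanishes between $V_1\setminus v$ and $V_2\setminus v$ if and only if
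\begin{equation}\label{eq:cut}
X_{ab}X_{vv}=X_{av}X_{vb}\qquad(a\in V_1,\ b\in V_2).
\end{equation}
Indeed, both statements say that the Schur complement of $X_{vv}$ is block diagonal. In that case, $(X_{V_jV_j})^{-1}$ agrees with $X^{-1}$ on $V_j\times V_j$ except at $(v,v)$.

Both $G$ and $G'$ satisfy (\ref{eq:cut}), so $S$ does too. The inverses of $G_{V_jV_j}$ and $G'_{V_jV_j}$ are Stieltjes matrices with the off-diagonal entries of $M$. By induction, it suffices to treat one block.

\emph{Step 2: condition (M2).} For a symmetric positive definite matrix $X$ of order four, Jacobi's identity for complementary minors gives $\tau(X^{-1})=\tau(X)/\det X$. If $\tau(M)>0$, then $G_{12}G_{34}>G_{14}G_{23}\ge0$, and likewise for $G'$. Multiplying gives $\tau(S)>0$, and hence $\tau(S^{-1})>0$.

\emph{Step 3: signs.} By adding isolated sites, we may assume that the order is four. Let $I=\{1,2\}$ and $J=\{3,4\}$. Since the labeling is arbitrary, it suffices to prove $(S^{-1})_{12}\le0$, which is equivalent to
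\begin{equation}\label{eq:goal}
S_{12}-S_{1J}S_{JJ}^{-1}S_{J2}\ge0 .
\end{equation}
Put $l=-M_{12}$, $\Delta=\det M_{II}$, $g=l/\Delta$ and $B=-M_{IJ}$. Let $a^T,b^T\ge0$ be the rows of $M_{II}^{-1}B$, indexed by $J$. Put $\kappa=(B^TM_{II}^{-1}B)_{34}$ and $t=\kappa-M_{34}$, so that $0\le\kappa\le t$. Block inversion gives
\[
A:=G_{JJ}=\begin{pmatrix}n_3&-t\\-t&n_4\end{pmatrix}^{-1},\quad G_{1J}=a^TA,\quad G_{2J}=b^TA,\quad G_{12}=g+a^TAb,
\]
with $n_3,n_4>0$ and $n_3n_4>t^2$. Define primed quantities from $M'$ in the same way. The quantities $l$ and $B$ are common to both matrices. By symmetry, assume that $\kappa'\ge\kappa$.

Let $\varphi=a_3b_4$ and $\psi=a_4b_3$. Direct expansion gives
\[
\Delta\varphi=l\kappa+B_{13}B_{24},\qquad\Delta\psi=l\kappa+B_{14}B_{23}.
\]
Consequently,
\begin{equation}\label{eq:cross}
|\varphi\psi'-\psi\varphi'|=g'(\kappa'-\kappa)|\varphi-\psi|\le g't'(\varphi+\psi).
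\end{equation}

Now consider
\[
r=(a^TAb)(a'^TA'b')-S_{1J}S_{JJ}^{-1}S_{J2}.
\]
This is the inner product of $a\otimes a'$ and $b\otimes b'$ in the metric $A\otimes A'$, after $e_3\otimes e_3$ and $e_4\otimes e_4$ have been projected out. On the remaining coordinates $(3,4)$ and $(4,3)$, the resulting metric is the inverse of the corresponding submatrix of $A^{-1}\otimes A'^{-1}$. That submatrix is
\[
\begin{pmatrix}n_3n_4'&tt'\\tt'&n_4n_3'\end{pmatrix},\qquad\text{with determinant }E=n_3n_4n_3'n_4'-t^2t'^2>0 .
\]
Therefore
\[
Er=n_4n_3'\,a_3b_3a_4'b_4'+n_3n_4'\,a_4b_4a_3'b_3'-tt'(\varphi\psi'+\psi\varphi').
\]
By the AM--GM inequality, the first two terms sum to at least
\[
2tt'\sqrt{\varphi\psi'\cdot\psi\varphi'}\ge2tt'\min\{\varphi\psi',\psi\varphi'\}.
\]
Hence $Er\ge-tt'|\varphi\psi'-\psi\varphi'|$. Using (\ref{eq:cross}) and $E\ge t'^2(n_3n_4-t^2)$, we obtain
\[
r\ge-\frac{g't(\varphi+\psi)}{n_3n_4-t^2}=-g'A_{34}(\varphi+\psi)\ge-g'\,a^TAb .
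\]
Since $S_{12}=(g+a^TAb)(g'+a'^TA'b')$, the left side of (\ref{eq:goal}) is at least $g'a^TAb+r\ge0$. \done

\bigskip
\noindent\textbf{Lemma \ref{lem:sign}} (sign conditions).

\noindent\textbf{Proof:} We use induction on the number of blocks. Call the pair of signs of $(\delta_v,z_v)$ the \emph{type} of $v$. All the conditions are invariant under $(\delta,z)\mapsto(-\delta,-z)$.

\emph{One block, part (a).} If $\delta$ has a positive entry, then (\ref{eq:MP}) and (S1) give a site of type $(+,-)$. If $z$ has a negative entry, then (\ref{eq:MP}), (S2) and (S3) give a site of type $(-,-)$. By symmetry, a negative entry of $\delta$ gives type $(-,+)$, and a positive entry of $z$ gives type $(+,+)$.

So if $(\delta,z)\ne0$, all four types occur. The block then consists of sites $1,2,3,4$ of types $(+,+)$, $(+,-)$, $(-,-)$, $(-,+)$. Condition (S1) at sites $1$ and $3$ implies
\[
|L_{12}\delta_2|>|L_{14}\delta_4|,\qquad|L_{34}\delta_4|>|L_{23}\delta_2|,
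\]
so $\tau(L)>0$. Condition (S2) at sites $2$ and $4$ implies
\[
|H_{23}z_3|>|H_{12}z_1|,\qquad|H_{14}z_1|>|H_{34}z_3|,
\]
so $\tau(H)<0$. This contradicts (M2).

\emph{One block, part (b).} The block is a complete graph. Suppose that $\delta$ has a positive entry. As above, some site has type $(+,-)$. Then (\ref{eq:MP}) and (S2) give a site $v$ with $z_v<0$ and $\delta_v\le0$. If $\delta_v=0$, then $(L\delta)_v\ge0$ by (S4). As $v$ has a neighbor with positive $\delta$, it must also have one with negative $\delta$. In either case, $\delta$ has a negative entry.

The symmetric argument now applies as well. We obtain four distinct sites, of types $(+,-)$, $(\le0,-)$, $(-,+)$ and $(\ge0,+)$. This is impossible in a block of at most three sites.

\emph{Several blocks.} Split the graph at a cut vertex $v$ into connected parts $V_1,V_2$, and let $U_j=V_j\setminus v$. For $X=L$ or $X=H$, there are no nonzero entries between $U_1$ and $U_2$. Positive definiteness gives
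\[
X_{vv}>\nu_1+\nu_2,\qquad\nu_j=X_{vU_j}X_{U_jU_j}^{-1}X_{U_jv}.
\]
Divide $X_{vv}$ into two parts that exceed $\nu_1$ and $\nu_2$. This writes $X=X^1+X^2$, where $X^j$ is a Stieltjes matrix on $V_j$. Each $H^j$ is matched to $L^j$.

At sites other than $v$, the sign conditions hold for the pieces. At $v$, at most one homogeneous linear inequality is required. It holds for the sum, so it holds for one piece, say the first. In (a), induction gives $\delta=z=0$ on $V_1$. Nothing is then required at $v$, and induction applies to $V_2$. In (b), induction gives $\delta=0$ on $V_1$. Then $\delta_v=0$ and $(L^2\delta)_v=(L\delta)_v$, so (S4) holds at $v$ for the second piece. Induction again applies to $V_2$. \done

\bigskip
\noindent\textbf{Lemma \ref{lem:real}} (construction of a market).

\noindent\textbf{Proof:} At an exponential site, let $s_v(x)=1/x$. At every other site, let $s_v$ be constant and equal to the reciprocal of the site's positive weight. An additive constant in each $P_v$ remains free. Choose the sales as follows.
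\begin{itemize}
\item An entrant sells $\varepsilon$ in the state where its weight is positive, and $0$ in the other.
\item An incumbent sells $X$ in the state with larger $R_v$, and $X+|(L\delta)_v|$ in the other.
\item A saturated PU sells $1$ in both states.
\item An exponential PU sells $W_v^A$ in state $A$ and $W_v^B$ in state $B$.
\end{itemize}
Let each capacity be the larger of the PU's two sales. Then $Q^A-Q^B=L\delta+O(\varepsilon)$, so $y^A-y^B=\delta+O(\varepsilon)$, independently of $X$.

Write $m=P_v(q_v)-y_v-q_v(s_v(q_v)+\rho_v)$. For type-I constraints, (E1) requires $m=0$ below capacity and $m\ge0$ at capacity. We fix $\varepsilon$ small, then $X$ large, and then choose the free constants.
\begin{itemize}
\item For an entrant, take $\alpha_v=(y_v^A+y_v^B)/2$. In its active state, $m=|\delta_v|/2+O(\varepsilon)>0$. In the other state, $\alpha_v<y_v$.
\item For an incumbent, make $m=0$ in the state with lower sales. In the other state, $m=X|\rho_v^A-\rho_v^B|+O(1)>0$, since $\rho_v$ is strictly increasing in $R_v$ by (\ref{eq:rho}).
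\item For a saturated PU, take $\alpha_v$ large enough that $m>0$ in both states.
\item For an exponential PU, make $m=0$ in state $A$. In state $B$, $m$ equals the left side of (\ref{eq:exp}) up to $O(\varepsilon)$, so it is positive.
\end{itemize}
Both states are now regular pairs, and their active sets differ.

Finally, replace each constant $s_v$ by $s_v\max\{1,\sqrt{\zeta/x}\}$, keeping $P_v$ unchanged on $[\zeta,\infty)$. Here $\zeta>0$ is smaller than all positive sales. This preserves (\ref{eq:U}) and (E1), and it makes the market smooth. It raises $\alpha_v$ by $s_v\zeta$, so (E2) also remains valid for small $\zeta$. \done

\begin{thebibliography}{99}
\bibitem{XLC} Y. Xu, J.C.S. Lui, D.-M. Chiu, On oligopoly spectrum allocation game in cognitive radio networks with capacity constraints, arXiv:0903.3278, 2009.
\bibitem{CV} E. Cumbul, G. Vir\'ag, Multilateral limit pricing in price-setting games, Games and Economic Behavior 111 (2018) 250--273.
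\bibitem{BP} A. Berman, R.J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, SIAM, 1994.
\bibitem{NH} D. Niyato, E. Hossain, Competitive pricing for spectrum sharing in cognitive radio networks: dynamic game, inefficiency of Nash equilibrium, and collusion, IEEE Journal on Selected Areas in Communications 26 (2008).
\bibitem{JZ} J. Jia, Q. Zhang, Competitions and dynamics of duopoly wireless service providers in dynamic spectrum market, Proc. ACM MobiHoc, 2008.
\bibitem{LS} A. Ledvina, R. Sircar, Dynamic Bertrand oligopoly, arXiv:1004.1726, 2010.
\bibitem{HKL} R. Helgason, J. Kennington, H. Lall, A polynomially bounded algorithm for a singly constrained quadratic program, Mathematical Programming 18 (1980).
\bibitem{FH} A. Federgruen, M. Hu, Multi-product price and assortment competition, Operations Research 63 (2015) 572--584.
\bibitem{HSV} T. Harks, M. Schr\"oder, D. Vermeulen, Toll caps in privatized road networks, arXiv:1802.10514, 2018.
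\bibitem{GHKP} G. Gallego, W.T. Huh, W. Kang, R. Phillips, Price competition with the attraction demand model: existence of unique equilibrium and its stability, Manufacturing \& Service Operations Management 8 (2006).
\bibitem{CJJ} B. Chen, J. Jiang, S. Jasin, Decentralized multi-product pricing: diagonal dominance, Nash equilibrium, and price of anarchy, arXiv:2601.18117, 2026.
\bibitem{Mil} I. Milchtaich, Topological conditions for uniqueness of equilibrium in networks, Mathematics of Operations Research 30 (2005).
\bibitem{MP} F. Meunier, T. Pradeau, The uniqueness property for networks with several origin-destination pairs, arXiv:1206.5120, 2012.
\bibitem{Chen} S. Chen, A property concerning the Hadamard powers of inverse M-matrices, Linear Algebra and its Applications 381 (2004) 53--60.
\bibitem{DMS} C. Dellacherie, S. Mart\'inez, J. San Mart\'in, Hadamard functions of inverse M-matrices, SIAM Journal on Matrix Analysis and Applications 31 (2009) 289--315.
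\bibitem{Nash} J. Nash, Two-person cooperative games, Econometrica 21 (1953) 128--140.
\end{thebibliography}

\end{document}
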